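\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M_\lambda}
\newcommand{\D}{\mathcal D_\lambda}
\newcommand{\h}{\boldsymbol h}
\newcommand{\vp}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clco}{clco}
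\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bfseries An Exact Hamiltonian Criterion for Lyapunov Pairs of Maximally Monotone Differential Inclusions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the lower semicontinuous Lyapunov pairs of a differential inclusion governed by a maximally monotone operator with a locally Lipschitz perturbation. The criterion is a pointwise Hamiltonian inequality at the proximal subgradients of the Lyapunov function. It is necessary and sufficient for every maximally monotone operator on every real Hilbert space. No boundedness, interiority, compactness or weak lower semicontinuity is assumed, and the domain of the function may be disjoint from that of the operator. The Hamiltonian is computed from the graph of the operator, without the semigroup, and it depends on the curvature constant of the subgradient. We prove that this dependence cannot be removed for any unbounded nonnegative self-adjoint operator. As a consequence, the invariance theorem of Saoud, Th\'era and Dao holds in Hilbert spaces without their boundedness and interiority assumptions. Applications are given to semistability and to the invariance of nonconvex sets.
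\end{abstract}

\section{Introduction}\label{sec:intro}

Lyapunov's method deduces the behavior of a dynamical system from an inequality that can be checked without solving the system. We look for such an inequality in the following setting. Let $X$ be a real Hilbert space, let $A:X\rightrightarrows X$ be maximally monotone, put $C:=\cl(\dom A)$, and let $f:C\to X$ be locally Lipschitz. The system is
\begin{equation}\label{DI}
\dot x(t)\in f(x(t))-A(x(t)),\qquad x(0)=x_0\in C. \tag{$\mathcal{DI}$}
\end{equation}
Two lower semicontinuous functions $V$ and $W$ form a \emph{Lyapunov pair} when $V(x(t))+\int_0^tW(x(s))\,ds$ never exceeds $V(x_0)$. If $V$ is an indicator function and $W=0$, this is the invariance of a closed set. If $W\ge0$, it is the usual route to \emph{pointwise asymptotic stability} $(\mathbf{PAS})$ of the zero set of $W$ and to \emph{semistability} $(\mathbf{SS})$ of a continuum of equilibria \cite{BB,STD}.

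For inclusions with a regular, compact-valued right-hand side, decrease is characterized by a Hamiltonian inequality at the proximal subgradients of $V$; see \cite{CLSW}. The right-hand side of \eqref{DI} can be unbounded or empty, so that theory does not apply. Pazy \cite{Pazy} gave sufficient conditions for contraction semigroups. General characterizations were obtained by Kocan and Soravia \cite{KS}, through viscosity solutions in the sense of Tataru and Crandall--Lions, and by C\^arj\u a and Motreanu \cite{CM}, through a contingent derivative. Bothe \cite{Bothe} has recently treated Carath\'eodory perturbations. These three characterizations are expressed through the semigroup, which is rarely known.

A second line of work uses subgradients. Adly, Hantoute and Th\'era \cite{AHT12,AHT16} studied weakly lower semicontinuous functions, with more explicit criteria when $\dom A$ has interior points. Adly, Hantoute and Nguyen \cite{AHN18} removed weak lower semicontinuity. Their criteria are tested on $\dom A$, involve bounds on the minimal section, and reach the rest of $C$ through the density condition
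\begin{equation}\label{eq:density}
V(x)=\liminf_{\dom A\ni y\to x}V(y).
\end{equation}
In $\R^n$, the same authors \cite{AHN20} characterized, without such bounds, the invariance of closed sets $S$ satisfying $\proj_S(\dom A)\subseteq\dom A$.

Our starting point is the paper of Saoud, Th\'era and Dao \cite{STD}. They work in $\R^n$, suppose that $\dom A$ has interior points, write $A=\clco A_0+N_C$ with $A_0$ the limit mapping of the single-valued part of $A$, and assume that $\clco A_0$ is uniformly bounded. Their main theorem \cite[Theorem~3.1]{STD} states that $V$ decreases if the \emph{lower Hamiltonian}
\begin{equation}\label{eq:h}
\h(x,\zeta):=\inf_{v\in A(x)}\ip{\zeta}{f(x)-v}
\end{equation}
is nonpositive at all proximal subgradients $\zeta$ of $V$ at all points $x$.

Two obstacles separate this statement from a general characterization. First, $\h=+\infty$ outside $\dom A$, and in infinite dimensions a trajectory may never meet $\dom A$. Second, the usual proof projects a trajectory onto the epigraph of $V$, and the projection need not exist. A small perturbation restores it, but the resulting error is multiplied by an element of $A$, for which no bound is available.

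\textbf{Contribution and novelty.}
We define a Hamiltonian $\h_\sigma(x,\zeta)\le\h(x,\zeta)$ from $f(x)$ and the graph of $A$, where $\sigma$ is the constant in the quadratic term of the proximal inequality. We prove that $\h_\sigma\le-W$ is necessary and sufficient for $(V,W)$ to be a Lyapunov pair, for all $X$ and $A$ and all lower semicontinuous $V$ and $W$. To our knowledge, this is the first characterization in this generality that uses only exact proximal subgradients of $V$ and the data $A$ and $f$. We also show that the variable $\sigma$ is unavoidable: already for the heat equation, no function of $(x,\zeta)$ alone characterizes invariance.

Several ideas in the proof come from earlier work. Perturbation by a series of squared distances is the method of Borwein and Preiss \cite{BP}. Adapting a variational principle to an unbounded operator by means of its flow goes back to Tataru \cite{Tataru}. Tang and Zhou \cite{TZ} use a Borwein--Preiss principle adapted to a linear semigroup, and Conforti, Kraaij and Tonon \cite{CKT} replace Tataru's distance by smooth functions of squared distances for gradient flows. Our Hamiltonian is built on the function of Fitzpatrick \cite{Fitz}, which Visintin \cite{Vis} applied to evolution equations. The new steps are an averaging argument that turns a trajectory into an inexact resolvent step, and a choice of scales under which the variational principle bounds the Hamiltonian from below at a point that need not belong to $\dom A$.

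Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ingredients} develops the two steps just mentioned, and Section~\ref{sec:proofs} derives the results from them. Examples follow in Section~\ref{sec:appl} and closing remarks in Section~\ref{sec:concl}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $I_S$ and $\mathbf d(\cdot;S)$ for the indicator and distance functions of a set $S$, and $\F(X)$ for the class of proper lower semicontinuous (l.s.c.) functions $X\to\R\cup\{+\infty\}$. All topological notions refer to the norm.

For $V\in\F(X)$, $x\in\dom V$ and $\sigma>0$, let $\partial_P^\sigma V(x)$ be the set of $\zeta\in X$ such that
\[
V(y)\ge V(x)+\ip{\zeta}{y-x}-\frac\sigma2\|y-x\|^2\qquad\text{for all $y$ near $x$}.
\]
The \emph{proximal subdifferential} is $\partial_PV(x)=\bigcup_{\sigma>0}\partial_P^\sigma V(x)$, and the \emph{proximal normal cone} to a closed set $S$ is $N_S^P(x)=\partial_PI_S(x)$.

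The set $C$ is convex. The resolvent $J_\lambda:=(I+\lambda A)^{-1}$ and the Yosida approximation $A_\lambda:=(I-J_\lambda)/\lambda$ satisfy $A_\lambda x\in A(J_\lambda x)$, and $J_\lambda x\to x$ as $\lambda\downarrow0$ for $x\in C$. We call $A$ \emph{linear} if it is a single-valued linear operator; in that case $C=X$. The \emph{Fitzpatrick function} of $A$ is the convex function
\[
F_A(y,v):=\sup_{(z,w)\in\gph A}\big\{\ip yw+\ip zv-\ip zw\big\}.
\]
By monotonicity, $F_A(y,v)=\ip yv$ on $\gph A$. For every $x\in X$,
\begin{equation}\label{eq:fitz}
F_A(y,v)-\ip xv=\sup_{(z,w)\in\gph A}\big\{\ip v{z-x}+\ip w{y-z}\big\}.
\end{equation}

A \emph{weak solution} of $\dot x+Ax\ni g$ on $[0,T]$ is a uniform limit of strong solutions whose right-hand sides converge to $g$ in $L^1(0,T;X)$. A \emph{solution} of \eqref{DI} is a continuous $C$-valued function that is a weak solution for $g=f\circ x$ on compact intervals. In $\R^n$ this is the usual notion. We use two facts from \cite[Chapter~III]{Brezis}.
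\begin{enumerate}[(S1)]
\item Every solution satisfies, for all $(z,w)\in\gph A$ and all $t$,
\[
\tfrac12\|x(t)-z\|^2-\tfrac12\|x_0-z\|^2\le\int_0^t\ip{f(x(s))-w}{x(s)-z}\,ds.
\]
\item If $f$ is $L$-Lipschitz on $C$, each $x_0\in C$ has a unique solution on $[0,+\infty)$, and two solutions satisfy $\|x(t)-\tilde x(t)\|\le e^{Lt}\|x_0-\tilde x_0\|$. If $x_0\in\dom A$, the solution is Lipschitz on bounded intervals, satisfies the inclusion almost everywhere, and has a right derivative at $0$ that belongs to $f(x_0)-A(x_0)$.
\end{enumerate}
A solution starting in $\dom A$, at any initial time, will be called \emph{regular}. If $f$ is only locally Lipschitz and $B$ is a small closed ball centered in $C$, then $f\circ\proj_{C\cap B}$ is bounded, Lipschitz, and equal to $f$ on $C\cap B$. Hence every $x_0\in C$ has a unique maximal solution, defined on an interval $[0,T(x_0))$.

\begin{definition}
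Let $V,W\in\F(X)$ with $\dom V\subseteq C$. We call $(V,W)$ a \emph{Lyapunov pair} for \eqref{DI} if
\begin{equation}\label{eq:pair}
V(x(t))+\int_0^tW(x(s))\,ds\le V(x_0)\qquad\text{for all }x_0\in\dom V,\ t\in[0,T(x_0)).
\end{equation}
A closed set $S\subseteq C$ is \emph{invariant} if solutions starting in $S$ remain in $S$.
\end{definition}
The integral is well defined because $W\circ x$ is l.s.c., hence bounded below on $[0,t]$. The condition $\dom V\subseteq C$ means that a function given on the state space $C$ is extended by $+\infty$.

\begin{definition}
Suppose that all solutions are global. A point $z\in C$ is \emph{Lyapunov stable} if, for each $\vp>0$, all solutions starting close enough to $z$ stay within $\vp$ of $z$. A set $Z\subseteq C$ is $\mathbf{PAS}$ if its points are Lyapunov stable and every solution starting in some neighborhood of $Z$ in $C$ converges to a point of $Z$. The system is $\mathbf{SS}$ if the equilibrium set $\E:=\{x:f(x)\in A(x)\}$ is $\mathbf{PAS}$.
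\end{definition}

\section{Main Results}\label{sec:main}

In this section $V,W\in\F(X)$ and $\dom V\subseteq C$. For $x\in C$ and $\lambda,\rho>0$, consider the closed convex set
\[
P_{\lambda,\rho}(x):=\big\{(y,v)\in X\times X:\ \|y-x\|\le\rho,\ \ \|y+\lambda v-x\|\le\sqrt\lambda\,\big\}.
\]
Its elements solve the resolvent equation $y+\lambda v=x$ approximately. We do not impose $v\in A(y)$; this constraint is replaced by a penalty. For $\zeta\in X$ and $\sigma>0$, define
\begin{equation}\label{eq:hsigma}
\h_\sigma(x,\zeta):=\sup_{\rho>0}\ \limsup_{\lambda\downarrow0}\ \inf_{(y,v)\in P_{\lambda,\rho}(x)}
\Big\{\ip\zeta{f(x)-v}+\sigma\big(F_A(y,v)-\ip xv\big)\Big\}\in[-\infty,+\infty].
\end{equation}
The inner problem is a convex minimization that involves only $f(x)$ and $\gph A$.

\begin{theorem}[Invariance and decrease]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(i)]
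\item $(V,W)$ is a Lyapunov pair for \eqref{DI}.
\item For all $x\in\dom V$, $\sigma>0$ and $\zeta\in\partial_P^\sigma V(x)$,
\begin{equation}\label{H}
\h_\sigma(x,\zeta)\le-W(x). \tag{$\mathcal H$}
\end{equation}
\item There is $R\ge0$ such that \eqref{H} holds for all those triples $(x,\sigma,\zeta)$ in {\rm(ii)} with $\sigma\ge R(1+\|\zeta\|)$.
\end{enumerate}
If they hold and $W\ge0$, every sublevel set of $V$ is invariant.
\end{theorem}

On $\dom A$, the criterion can be written with the lower Hamiltonian \eqref{eq:h}.

\begin{corollary}[Lower Hamiltonian]\label{cor:lower}
In Theorem~\ref{thm:main}{\rm(ii)}, one may replace $\h_\sigma$ by $\h$ at the points of $\dom A$. In particular, the condition
\begin{equation}\label{eq:lower}
\h(x,\zeta)\le-W(x)\qquad\text{for all }x\in\dom V,\ \zeta\in\partial_PV(x)
\end{equation}
always implies that $(V,W)$ is a Lyapunov pair. It is also necessary when $\partial_PV$ is empty outside $\dom A$, for instance when $\dom A$ is closed.
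\end{corollary}

With $W=0$, the sufficiency of \eqref{eq:lower} extends \cite[Theorem~3.1]{STD} to all Hilbert spaces and removes its boundedness and interiority assumptions. A second explicit form, which is also meaningful outside $\dom A$, uses
\[
\h^Y_\sigma(x,\zeta):=\limsup_{\lambda\downarrow0}\Big\{\ip\zeta{f(x)-A_\lambda x}-\sigma\lambda\|A_\lambda x\|^2\Big\}.
\]

\begin{corollary}[Yosida form]\label{cor:yosida}
If $\h^Y_\sigma(x,\zeta)\le-W(x)$ for all $x\in\dom V$, $\sigma>0$ and $\zeta\in\partial^\sigma_PV(x)$, then $(V,W)$ is a Lyapunov pair. If $A$ is linear, the converse holds.
\end{corollary}

The next result shows that no choice of Hamiltonian makes Theorem~\ref{thm:main} true without the variable $\sigma$.

\begin{theorem}[The curvature constant is needed]\label{thm:sharp}
Let $A$ be a nonnegative self-adjoint linear operator and let $f=0$. The following statements are equivalent.
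\begin{enumerate}[(i)]
\item There is a function $\boldsymbol k:X\times X\to[-\infty,+\infty]$ such that a nonempty closed set $S$ is invariant exactly when $\boldsymbol k(x,\zeta)\le0$ for all $x\in S$ and $\zeta\in N_S^P(x)$.
\item $A$ is bounded.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:transport}
The transport equation shows the same phenomenon. Let $X=L^2(\R)$, $Au=u'$ on $H^1(\R)$, and $f=0$, so that solutions are translations to the right. The functions $\chi_s:=\mathbf 1_{[s,s+1]}$ satisfy $\|\chi_s-\chi_{s'}\|^2=2\min\{|s-s'|,1\}$ and form a closed set disjoint from $\dom A$. Put $V_\pm(\chi_s):=\pm s$, and $V_\pm:=+\infty$ elsewhere. Locally, the increments of $V_\pm$ on this set are bounded by the squared distance, so $\partial_PV_+=\partial_PV_-$ everywhere. Yet $V_-$ decreases along solutions and $V_+$ increases. Note also that $V_-$ violates \eqref{eq:density}.
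\end{remark}

Our last result is a Hilbert space counterpart of \cite[Proposition~3.2 and Theorem~3.4]{STD}.

\begin{theorem}[Pointwise asymptotic stability and semistability]\label{thm:pas}
Suppose that all solutions are global, $V$ is bounded below, $W\ge0$, and the conditions of Theorem~\ref{thm:main} hold. Put $Z:=C\cap W^{-1}(0)$ and assume that
\begin{enumerate}[(a)]
\item every point of $Z$ is Lyapunov stable;
\item every bounded sequence $(x_k)$ with $\sup_kV(x_k)<+\infty$ and $W(x_k)\to0$ has a convergent subsequence (this is automatic in $\R^n$).
\end{enumerate}
Then every bounded solution starting in $\dom V$ converges in norm to a point of $Z$. If $\dom V$ is a neighborhood of $Z$ in $C$, then $Z$ is $\mathbf{PAS}$. If moreover $\E\subseteq\dom V$, then $Z=\E$ and \eqref{DI} is $\mathbf{SS}$.
\end{theorem}

The necessity of \eqref{H} rests on Lemma~\ref{lem:average} and its sufficiency on Proposition~\ref{prop:vp}. The proofs are completed in Section~\ref{sec:proofs}.

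\section{Analytical Ingredients for the Main Results}\label{sec:ingredients}

\subsection{Comparison of the Hamiltonians}

\begin{lemma}\label{lem:compare}
For all $x\in C$, $\zeta\in X$ and $\sigma>0$, we have $\h_\sigma(x,\zeta)\le\h(x,\zeta)$ and $\h_\sigma(x,\zeta)\le\h_\sigma^Y(x,\zeta)$.
\end{lemma}

\begin{proof}
Fix $\rho>0$. If $v\in A(x)$, then $(x,v)\in P_{\lambda,\rho}(x)$ for small $\lambda$, and $F_A(x,v)=\ip xv$. This gives the first inequality. Likewise $(J_\lambda x,A_\lambda x)\in P_{\lambda,\rho}(x)\cap\gph A$ for small $\lambda$, and
\[
F_A(J_\lambda x,A_\lambda x)-\ip x{A_\lambda x}=\ip{J_\lambda x-x}{A_\lambda x}=-\lambda\|A_\lambda x\|^2.
\]
This gives the second.
\end{proof}

\subsection{Averaging Along a Trajectory}

An exponential average of a trajectory provides a competitor in \eqref{eq:hsigma}, even if the trajectory is nowhere differentiable.

\begin{lemma}\label{lem:average}
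Let $u$ be a solution on $[0,T]$, $T>0$, with $u(0)=x$. Suppose that $\zeta\in X$, $\sigma>0$ and $\kappa\in\R$ satisfy
\begin{equation}\label{eq:orbit}
\ip\zeta{u(t)-x}-\frac\sigma2\|u(t)-x\|^2\le-\kappa t\qquad\text{for all }t\in[0,T].
\end{equation}
Then $\h_\sigma(x,\zeta)\le-\kappa$. If $x\in\dom A$, then $\h(x,\zeta)\le-\kappa$. If $A$ is linear, then $\h^Y_\sigma(x,\zeta)\le-\kappa$.
\end{lemma}

\begin{proof}
Put $\omega:=e^{-T/\lambda}$. For a continuous scalar or vector function $\phi$ on $[0,T]$, set
\[
\M[\phi]:=\frac1{\lambda(1-\omega)}\int_0^Te^{-t/\lambda}\phi(t)\,dt,\qquad
\D[\phi]:=\frac1\lambda\Big(\M[\phi]+\frac\omega{1-\omega}\,\phi(T)\Big).
\]
Both operations are linear and preserve inequalities. Moreover $\M[1]=1$, and $\M[\phi]\to\phi(0)$ as $\lambda\downarrow0$. Integration by parts gives
\begin{equation}\label{eq:parts}
\D\Big[t\mapsto\int_0^t\phi(s)\,ds\Big]=\M[\phi].
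\end{equation}
Let $g:=f\circ u$ and $\delta:=u-x$, and define
\[
y_\lambda:=\M[u],\qquad v_\lambda:=\M[g]-\D[\delta].
\]
Then $y_\lambda\to x$ and
\begin{equation}\label{eq:elambda}
y_\lambda+\lambda v_\lambda-x=\lambda e_\lambda,\qquad\text{where}\quad e_\lambda:=\M[g]-\frac{\omega\,\delta(T)}{\lambda(1-\omega)}\to f(x).
\end{equation}
So for each $\rho>0$ we have $(y_\lambda,v_\lambda)\in P_{\lambda,\rho}(x)$ when $\lambda$ is small.

For $(z,w)\in\gph A$, property (S1) reads
\[
\tfrac12\|\delta(t)\|^2+\ip{\delta(t)}{x-z}\le\int_0^t\big(\ip g\delta+\ip g{x-z}-\ip w{u-z}\big)\,ds.
\]
Applying $\D$ and using \eqref{eq:parts}, we obtain
\[
\ip{v_\lambda}{z-x}+\ip w{y_\lambda-z}\le\M[\ip g\delta]-\tfrac12\D[\|\delta\|^2].
\]
By \eqref{eq:fitz}, the right-hand side bounds $F_A(y_\lambda,v_\lambda)-\ip x{v_\lambda}$. Therefore
\begin{equation}\label{eq:competitor}
\begin{aligned}
&\ip\zeta{f(x)-v_\lambda}+\sigma\big(F_A(y_\lambda,v_\lambda)-\ip x{v_\lambda}\big)\\
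&\qquad\le\ip\zeta{f(x)-\M[g]}+\sigma\M[\ip g\delta]+\D\big[\ip\zeta\delta-\tfrac\sigma2\|\delta\|^2\big]\le o(1)-\kappa,
\end{aligned}
\end{equation}
where we used \eqref{eq:orbit} and $\D[t\mapsto t]=1$. This proves the first assertion.

If $x\in\dom A$, divide \eqref{eq:orbit} by $t$ and let $t\downarrow0$. The right derivative of $u$ at $0$ lies in $f(x)-A(x)$, so $\h(x,\zeta)\le-\kappa$.

Finally, let $A$ be linear. Since $\gph A$ is a closed subspace, it contains $\big(\int_0^tu,\ \int_0^tg-\delta(t)\big)$ for all $t$. Indeed, this holds for strong solutions and passes to the limit. Applying $\D$ gives $v_\lambda=Ay_\lambda$. By \eqref{eq:elambda} and $C=X$,
\[
v_\lambda=A_\lambda(x+\lambda e_\lambda)=A_\lambda x+(I-J_\lambda)e_\lambda=A_\lambda x+o(1).
\]
Since $\lambda A_\lambda x\to0$, it follows that
\[
F_A(y_\lambda,v_\lambda)-\ip x{v_\lambda}=\lambda\ip{e_\lambda-v_\lambda}{v_\lambda}=-\lambda\|A_\lambda x\|^2+o(1).
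\]
Thus \eqref{eq:competitor} yields $\h_\sigma^Y(x,\zeta)\le-\kappa$.
\end{proof}

\subsection{A Variational Principle with Moving Centers}

The next proposition converts the growth of a Moreau envelope along a trajectory into a lower bound for $\h_\sigma$ at an exact proximal subgradient.

\begin{proposition}\label{prop:vp}
Suppose that $f$ is $L$-Lipschitz on $C$ with $\|f\|\le M$, and put $K:=2L+1$. Let $U\in\F(X)$ be bounded below, with bounded domain $Y\subseteq C$. Let $z_0$ be a regular solution on $[0,T]$, let $\alpha_0>0$, and let $\theta\in C^1([0,T])$. Set
\[
q_0(t,y):=\frac{\alpha_0}2e^{-Kt}\|y-z_0(t)\|^2,\qquad m_0(t):=\theta(t)+\inf_{y\in Y}\{U(y)+q_0(t,y)\}.
\]
If $m_0(T)>m_0(0)$, then there are $\tau\in[0,T]$, $\bar x\in Y$, $\sigma\ge\alpha_0e^{-KT}$ and $\zeta\in\partial_P^\sigma U(\bar x)$ such that
\begin{enumerate}[(i)]
\item $U(\bar x)+q_0(\tau,\bar x)\le\inf_{y\in Y}\{U(y)+q_0(\tau,y)\}+1$;
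\item $\|\zeta\|\le\sigma\|\bar x-z_0(\tau)\|+3$;
\item $\h_\sigma(\bar x,\zeta)\ge q_0(\tau,\bar x)-\theta'(\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We add, one at a time, squared distances to further regular solutions, while keeping the infimum growing on a smaller time interval. In the limit the infimum is attained. The speeds of the added solutions are not bounded uniformly. To compensate, at each stage we select a time scale $\lambda_k$ on which the solutions already chosen are nearly affine, and we give all later solutions a total weight of at most $\lambda_k$.

\textbf{Step 1: Induction.}
We construct weights $\alpha_k>0$, nested intervals $I_k=[a_k,b_k]$, and regular solutions $z_k$ starting at time $a_k$. For $t\in I_k$ we write
\[
q_k(t,y):=\frac12e^{-Kt}\sum_{i=0}^k\alpha_i\|y-z_i(t)\|^2,\qquad \Psi_k(t,y):=U(y)+q_k(t,y)+\theta(t),
\]
and $m_k(t):=\inf_{y\in Y}\Psi_k(t,y)$. The induction hypothesis is
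\begin{equation}\label{eq:ind}
m_k(b_k)>m_k(a_k).
\end{equation}
It holds for $I_0:=[0,T]$. Put $\lambda_{-1}=\vp_{-1}:=1$, and suppose that stage $k$ has been reached. Since $Y$ is bounded, the functions $\Psi_k(\cdot,y)$, $y\in Y$, have a common Lipschitz constant $\Lambda_k\ge1$ on $I_k$. Hence $m_k$ is finite and $\Lambda_k$-Lipschitz.

\emph{Choice of a time $t_k$.}
Let $G_k$ be the set of $t\in(a_k,b_k)$ at which $z_0,\dots,z_k$ are differentiable and satisfy the inclusion. It has full measure. By \eqref{eq:ind}, there is $t_k\in G_k$ that is a Lebesgue point of $\dot z_0,\dots,\dot z_k$ and at which $m_k'(t_k)$ exists and is positive. Write $m_k'(t_k)=4\gamma$.

Because $Y$ is bounded, $\Psi_k(\cdot,y)$ is differentiable at $t_k$ uniformly in $y\in Y$. So for some small $s>0$,
\[
m_k(t_k+s)-m_k(t_k)>3\gamma s,\qquad
\Psi_k(t_k+s,y)-\Psi_k(t_k,y)\le s\big(\partial_t\Psi_k(t_k,y)+\gamma\big)\quad(y\in Y).
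\]
Put $\eta_k:=\gamma s$. If $\Psi_k(t_k,y)\le m_k(t_k)+\eta_k$, the increment on the left of the second inequality exceeds $2\gamma s$, and thus $\partial_t\Psi_k(t_k,y)>\gamma$.

\emph{Choice of a scale $\lambda_k$.}
Since $t_k$ is a Lebesgue point, there is a sequence of times $t\in G_k$, $t<t_k$, tending to $t_k$, along which $\dot z_i(t)\to\dot z_i(t_k)$ for all $i\le k$. Along it, $\partial_t\Psi_k(t,y)\to\partial_t\Psi_k(t_k,y)$ uniformly on $Y$. For a term $s_k$ of this sequence, put
\[
\lambda_k:=t_k-s_k,\qquad u_{ik}:=z_i(s_k),\qquad w_{ik}:=f(u_{ik})-\dot z_i(s_k)\in A(u_{ik})\qquad(i\le k).
\]
We take $s_k$ so far along the sequence that $\lambda_k\le\lambda_{k-1}/2$,
\begin{equation}\label{eq:positive}
\Psi_k(t_k,y)\le m_k(t_k)+\eta_k\quad\Longrightarrow\quad\partial_t\Psi_k(s_k,y)>0,
\end{equation}
and
\begin{equation}\label{eq:affine}
\|z_i(t_k)-z_i(s_k)-\lambda_k\dot z_i(s_k)\|\le\lambda_k,\qquad\|w_{ik}\|\le\lambda_k^{-1/4}\qquad(i\le k).
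\end{equation}

\emph{Choice of the next center.}
Set
\[
\alpha_{k+1}:=\lambda_k/2,\qquad\vp_k:=\min\{\alpha_{k+1}^2,\ \eta_k/4,\ \vp_{k-1}/2\}.
\]
Take $c_k\in(t_k,b_k]$ so close to $t_k$ that $m_k(c_k)>m_k(t_k)$ and
\begin{equation}\label{eq:short}
\Lambda_k(c_k-t_k)\le\vp_k,\qquad\|z_i(t)-z_i(t_k)\|\le\lambda_k\quad(i\le k,\ t\in[t_k,c_k]).
\end{equation}
There is $y\in Y$ with $\Psi_k(t_k,y)<m_k(c_k)$. As $Y\subseteq\cl(\dom A)$, there is also $\xi\in\dom A$ with
\[
\Psi_k(t_k,y)+\tfrac12\alpha_{k+1}\|y-\xi\|^2<m_k(c_k).
\]
Let $z_{k+1}$ be the regular solution with $z_{k+1}(t_k)=\xi$. The resulting function $m_{k+1}$ is defined and continuous on $[t_k,c_k]$, and
\[
m_{k+1}(t_k)<m_k(c_k)\le m_{k+1}(c_k).
\]
Put $a_{k+1}:=t_k$, and let $b_{k+1}\in(t_k,c_k]$ be the first time at which $m_{k+1}$ takes the value $m_k(c_k)$. Then \eqref{eq:ind} holds at stage $k+1$. Moreover, by \eqref{eq:short},
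\begin{equation}\label{eq:close}
m_k(t)\le m_{k+1}(t)\le m_k(c_k)\le m_k(t)+\vp_k\qquad\text{for all }t\in I_{k+1}.
\end{equation}
This completes the induction. The choices above ensure that
\begin{equation}\label{eq:tails}
\sum_{i>k}\alpha_i\le\lambda_k\le2^{-k-1},\qquad\sum_{j\ge k}\vp_j\le2\vp_k\le2^{-k}.
\end{equation}

\textbf{Step 2: An exact minimizer.}
The length of $I_{k+1}$ is at most $\vp_k$, so the intervals shrink to a point $\tau$. We have $\tau\in[t_k,c_k]$ for all $k$, and $s_k\to\tau$. By \eqref{eq:close} and \eqref{eq:tails}, the sequence $m_k(\tau)$ increases to a limit $m_\infty\le m_k(\tau)+2\vp_k$.

The sets $Y_k:=\{y:\Psi_k(\tau,y)\le m_\infty+\vp_k\}$ are nonempty, closed and nested. Put $\beta_i:=e^{-K\tau}\alpha_i$. For $y\in Y_{k+1}$,
\begin{equation}\label{eq:diam}
\tfrac12\beta_{k+1}\|y-z_{k+1}(\tau)\|^2\le m_\infty+\vp_{k+1}-m_k(\tau)\le3\vp_k\le3\alpha_{k+1}^2.
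\end{equation}
Hence the diameters of the $Y_k$ tend to $0$. Their intersection is a single point $\bar x\in Y$, and $z_k(\tau)\to\bar x$. Since $\Psi_k(\tau,\bar x)$ is nondecreasing in $k$,
\begin{equation}\label{eq:almost}
\Psi_k(\tau,\bar x)\le m_\infty\le m_k(\tau)+2\vp_k\qquad\text{for all }k.
\end{equation}
The case $k=0$ gives (i).

The function
\[
y\mapsto\lim_k\Psi_k(\tau,y)=U(y)+\theta(\tau)+\frac12\sum_{i\ge0}\beta_i\|y-z_i(\tau)\|^2
\]
is at least $m_\infty$ everywhere, so by \eqref{eq:almost} it attains its minimum at $\bar x$. Expanding the squares, we find that $\zeta\in\partial_P^\sigma U(\bar x)$ for
\[
\sigma:=\sum_{i\ge0}\beta_i\ge\alpha_0e^{-KT},\qquad\zeta:=\sum_{i\ge0}\beta_i\,(z_i(\tau)-\bar x).
\]
For $i\ge1$ we have $\beta_i\le1$, so \eqref{eq:diam} gives $\beta_i\|z_i(\tau)-\bar x\|\le\sqrt6\,\alpha_i$. Together with \eqref{eq:tails}, this proves (ii).

\textbf{Step 3: The time derivative at $\bar x$.}
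By \eqref{eq:short} and \eqref{eq:almost},
\[
\Psi_k(t_k,\bar x)\le\Psi_k(\tau,\bar x)+\vp_k\le m_k(\tau)+3\vp_k\le m_k(t_k)+4\vp_k\le m_k(t_k)+\eta_k.
\]
Thus \eqref{eq:positive} applies to $\bar x$. Using the Lipschitz continuity of $f$ and $K-2L=1$, we get
\begin{align*}
0&<\theta'(s_k)-Kq_k(s_k,\bar x)+e^{-Ks_k}\sum_{i\le k}\alpha_i\ip{f(u_{ik})-w_{ik}}{u_{ik}-\bar x}\\
&\le\theta'(s_k)-q_k(s_k,\bar x)+e^{K(\tau-s_k)}\sum_{i\le k}\beta_i\ip{f(\bar x)-w_{ik}}{u_{ik}-\bar x}.
\end{align*}
Fix any $(u_*,w_*)\in\gph A$, and put $(u_{ik},w_{ik}):=(u_*,w_*)$ for $i>k$. Define
\[
E_k:=\sum_{i\ge0}\beta_i\ip{f(\bar x)-w_{ik}}{u_{ik}-\bar x}.
\]
The terms with $i>k$ contribute $O(\lambda_k)$ by \eqref{eq:tails}. Since $q_k\ge q_0$ and $s_k\to\tau$, we conclude that
\begin{equation}\label{eq:Ek}
\liminf_{k\to\infty}E_k\ge q_0(\tau,\bar x)-\theta'(\tau).
\end{equation}

\textbf{Step 4: The Hamiltonian at the scales $\lambda_k$.}
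Let
\[
\zeta_k:=\sum_{i\ge0}\beta_i(u_{ik}-\bar x),\qquad\bar w_k:=\sum_{i\ge0}\beta_iw_{ik}.
\]
By \eqref{eq:affine}, $\sqrt{\lambda_k}\,\|\bar w_k\|\to0$. Consider the vectors $z_i(\tau)-u_{ik}+\lambda_kw_{ik}$. For $i\le k$, their norms are at most $(M+2)\lambda_k$, by \eqref{eq:affine} and \eqref{eq:short}. For $i>k$, they are bounded independently of $i$ and $k$, and their total weight is at most $\lambda_k$. Summing with the weights $\beta_i$, we obtain a constant $N$, independent of $k$, such that
\[
\zeta_k-\zeta=\lambda_k(\bar w_k+r_k)\qquad\text{with }\|r_k\|\le N.
\]
Let $\rho>0$ and $(y,v)\in P_{\lambda_k,\rho}(\bar x)$. We test \eqref{eq:fitz} with the pairs $(u_{ik},w_{ik})$ and sum with the weights $\beta_i$:
\begin{align*}
\sigma\big(F_A(y,v)-\ip{\bar x}v\big)&\ge\sum_{i\ge0}\beta_i\big(\ip v{u_{ik}-\bar x}+\ip{w_{ik}}{y-u_{ik}}\big)\\
&=E_k+\ip{v-f(\bar x)}{\zeta_k}+\ip{\bar w_k}{y-\bar x}.
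\end{align*}
Consequently,
\begin{align*}
\ip\zeta{f(\bar x)-v}+\sigma\big(F_A(y,v)-\ip{\bar x}v\big)
&\ge E_k+\ip{\bar w_k+r_k}{y+\lambda_kv-\bar x-\lambda_kf(\bar x)}-\ip{r_k}{y-\bar x}\\
&\ge E_k-(\|\bar w_k\|+N)\big(\sqrt{\lambda_k}+M\lambda_k\big)-N\rho.
\end{align*}
The last bound does not depend on $(y,v)$, and its middle term tends to $0$. Hence $\h_\sigma(\bar x,\zeta)\ge\liminf_kE_k-N\rho$ for every $\rho>0$. With \eqref{eq:Ek}, this proves (iii).
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

(i)$\Rightarrow$(ii). Let $\zeta\in\partial_P^\sigma V(x)$, let $u$ be the solution starting at $x$, and let $\kappa<W(x)$ be a real number. Since $u$ is continuous and $W$ is l.s.c., for small $t\ge0$ we have
\begin{equation}\label{eq:nec}
\ip\zeta{u(t)-x}-\frac\sigma2\|u(t)-x\|^2\le V(u(t))-V(x)\le-\int_0^tW(u(s))\,ds\le-\kappa t.
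\end{equation}
Lemma~\ref{lem:average} gives $\h_\sigma(x,\zeta)\le-\kappa$. Letting $\kappa\uparrow W(x)$ proves \eqref{H}.

The implication (ii)$\Rightarrow$(iii) is trivial. We prove (iii)$\Rightarrow$(i) in two steps.

\textbf{Step 1: Short times.}
Let $x_0\in\dom V$, with solution $x(\cdot)$. Choose $r>0$ with $4Rr\le1$ and so small that, for the closed ball $B$ with center $x_0$ and radius $3r$, the functions $V$ and $W$ are bounded below on $B$ and $f$ is Lipschitz on $C\cap B$. Choose $T_0>0$ with $\|x(t)-x_0\|<r$ on $[0,T_0]$. We claim that the inequality in \eqref{eq:pair} holds on $[0,T_0]$.

Replacing $f$ by $f\circ\proj_{C\cap B}$ changes neither $x(\cdot)$ on $[0,T_0]$ nor $\h_\sigma$ at points of $C\cap B$. We shall use (iii) only at such points. So in this step we may assume that $f$ is bounded and $L$-Lipschitz. Put $K:=2L+1$ and $U:=V+I_B$.

Suppose that the claim fails at some $T\in(0,T_0]$. The functions
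\[
W_n(y):=\inf_{u\in B}\big\{\min\{W(u),n\}+n\|y-u\|\big\}
\]
are $n$-Lipschitz on $X$ and increase to $W$ on $B$. By monotone convergence, there are $n$ and $c>0$ such that
\begin{equation}\label{eq:fail}
U(x(T))+\int_0^T\big(W_n(x(s))-c\big)\,ds>V(x_0).
\end{equation}
For $\alpha_0>0$ and a continuous path $z:[0,T]\to X$, put
\[
m[z](t):=\int_0^t\big(W_n(z(s))-c\big)\,ds+\inf_y\Big\{U(y)+\frac{\alpha_0}2e^{-Kt}\|y-z(t)\|^2\Big\}.
\]
Clearly $m[x](0)\le V(x_0)$. Since $U$ is l.s.c. and bounded below, $m[x](T)$ tends to the left-hand side of \eqref{eq:fail} as $\alpha_0\to+\infty$. Fix $\alpha_0$ so large that $m[x](T)>m[x](0)$ and that $\mu:=\alpha_0e^{-KT}$ satisfies
\begin{equation}\label{eq:mu}
\mu r^2\ge V(x_0)-\inf U+1,\qquad\mu\ge8R,\qquad\mu>\frac{n^2}{2c}.
\end{equation}
Since $\dom U$ is bounded, $m[z](t)$ depends continuously on $z$ in the uniform norm. By (S2), a regular solution $z_0$ starting close enough to $x_0$ therefore satisfies $m[z_0](T)>m[z_0](0)$ and $\|z_0(t)-x_0\|<r$ on $[0,T]$.

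Apply Proposition~\ref{prop:vp} with $\theta(t):=\int_0^t(W_n(z_0(s))-c)\,ds$. It provides $\tau$, $\bar x$, $\sigma\ge\mu$ and $\zeta\in\partial_P^\sigma U(\bar x)$. Put $d:=\|\bar x-z_0(\tau)\|$. Taking $y=x_0$ in part (i) of the proposition, we obtain
\[
d^2\le\|x_0-z_0(\tau)\|^2+\frac2\mu\big(V(x_0)-\inf U+1\big)\le3r^2.
\]
Thus $d<2r$, the point $\bar x$ is interior to $B$, and $\zeta\in\partial_P^\sigma V(\bar x)$. By part (ii),
\[
R(1+\|\zeta\|)\le4R+2Rr\sigma\le\sigma.
\]
Hence \eqref{H} holds for $(\bar x,\sigma,\zeta)$. On the other hand, part (iii) and \eqref{eq:mu} give
\[
\h_\sigma(\bar x,\zeta)\ge\frac\mu2d^2+c-W_n(z_0(\tau))\ge\Big(\frac\mu2d^2-nd+c\Big)-W_n(\bar x)>-W_n(\bar x)\ge-W(\bar x).
\]
This contradiction proves the claim.

\textbf{Step 2: Continuation.}
We return to the original $f$ and fix $t_1\in(0,T(x_0))$. The function
\[
\Phi(t):=V(x(t))+\int_0^tW(x(s))\,ds
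\]
is l.s.c. on $[0,t_1]$, by Fatou's lemma. So there is a largest $t_*\in[0,t_1]$ with $\Phi(t_*)\le V(x_0)$, and $x(t_*)\in\dom V$. If $t_*<t_1$, Step~1 applied at $x(t_*)$ gives $\Phi(t)\le\Phi(t_*)$ for $t$ slightly larger than $t_*$, which is impossible. Hence $t_*=t_1$, and (i) follows.

The assertion on sublevel sets is immediate from \eqref{eq:pair}. \qed

\subsection{Proofs of Corollaries~\ref{cor:lower} and~\ref{cor:yosida}}

The sufficiency statements follow from Lemma~\ref{lem:compare} and Theorem~\ref{thm:main}. Conversely, let $(V,W)$ be a Lyapunov pair and $\zeta\in\partial_P^\sigma V(x)$. Then \eqref{eq:nec} holds for every real $\kappa<W(x)$ and small $t$. By Lemma~\ref{lem:average}, $\h(x,\zeta)\le-W(x)$ if $x\in\dom A$, and $\h_\sigma^Y(x,\zeta)\le-W(x)$ if $A$ is linear. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

If $A$ is bounded, then $\dom A=X$, and $\boldsymbol k=\h$ has the required property by Corollary~\ref{cor:lower}.

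Let $A$ be unbounded. We construct a closed set that is not invariant, although each of its proximal normals is also a proximal normal, at the same point, to an invariant set.

The spectrum of $A$ is unbounded. So there are numbers $a_k>0$, $k\ge1$, with $a_{k+1}\ge16a_k$, such that the spectral subspace $X_k$ of $A$ for $[a_k,2a_k]$ is nonzero. These subspaces are mutually orthogonal. Let $\Pi_k$ be the orthogonal projection onto $X_k$, and put
\[
S:=\Big\{\sum_{k\ge1}u_k:\ u_k\in X_k,\ \|u_k\|=2^{-k}\Big\}.
\]
This set is nonempty and closed, and all its elements have the same norm. For $x\in S$, the solution $u(t)=e^{-tA}x$ satisfies $\|\Pi_ku(t)\|<2^{-k}$ when $t>0$. Thus $S$ is not invariant.

Let $x\in S$ and $\zeta\in N_S^P(x)$. After enlarging $\sigma$, the proximal inequality holds on all of $S$:
\[
\ip\zeta{y-x}\le\frac\sigma2\|y-x\|^2=\sigma\ip x{x-y}\qquad(y\in S).
\]
So $x$ maximizes $\ip\xi\cdot$ over $S$, where $\xi:=\zeta+\sigma x$. The maximum equals $\sum_k2^{-k}\|\Pi_k\xi\|$, which is at least $\ip\xi{u(t)}$. It follows that
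\begin{equation}\label{eq:heat}
\ip\zeta{u(t)-x}\le\sigma\ip x{x-u(t)}\qquad(t\ge0).
\end{equation}
Fix $t>0$, and let $j$ be the least index with $a_jt\ge1$. Then $a_kt\le16^{k+1-j}$ for $k<j$, and the spectral theorem gives
\[
\ip x{x-u(t)}\le\sum_{k<j}2a_kt\,4^{-k}+\sum_{k\ge j}4^{-k}\le\Big(\frac{32}3+\frac43\Big)4^{-j}=12\cdot4^{-j}.
\]
It also gives $\|x-u(t)\|^2\ge(1-e^{-1})^24^{-j}\ge4^{-j-1}$. With \eqref{eq:heat}, we obtain
\[
\ip\zeta{u(t)-x}\le48\,\sigma\|u(t)-x\|^2\qquad(t\ge0).
\]
Hence $\zeta\in N_O^P(x)$, where $O:=\cl\{u(t):t\ge0\}$ is an invariant set.

If $\boldsymbol k$ were as in (i), the invariance of $O$ would give $\boldsymbol k(x,\zeta)\le0$. Since $x\in S$ and $\zeta\in N^P_S(x)$ were arbitrary, $S$ would be invariant, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:pas}}

We use the classical observation that a Lyapunov stable cluster point of a trajectory is its limit; see \cite{BB}.

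Let $x(\cdot)$ be a bounded solution starting in $\dom V$. By Theorem~\ref{thm:main}, $V(x(t))\le V(x_0)$ and $\int_0^{+\infty}W(x(s))\,ds<+\infty$. So there are times $t_k\to+\infty$ with $W(x(t_k))\to0$. By (b), a subsequence of $x(t_k)$ converges to some $z\in C$, and $W(z)=0$ by lower semicontinuity. By (a), for every $\vp>0$ the solution restarted from a suitable $x(t_k)$ stays within $\vp$ of $z$. Thus $x(t)\to z\in Z$.

If $\dom V$ is a neighborhood of $Z$ in $C$, solutions starting near a point of $Z$ start in $\dom V$, and they are bounded by (a). Hence $Z$ is $\mathbf{PAS}$.

The solution starting at a Lyapunov stable point $z$ is constant, so (S1) and maximality give $f(z)\in A(z)$. Thus $Z\subseteq\E$. Conversely, \eqref{eq:pair} applied to a constant solution shows that $\E\cap\dom V\subseteq Z$. This proves the last assertion. \qed

\section{Applications}\label{sec:appl}

The first example uses the criterion at points outside $\dom A$. The second applies the lower Hamiltonian to a function that is not weakly l.s.c.

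\begin{example}[Resolvent tangency with a quadratic tolerance]
Let $f=0$, let $A$ be any maximally monotone operator, and let $S\subseteq C$ be nonempty and closed. Suppose that there is $\kappa\ge0$ such that, for every $x\in S$,
\begin{equation}\label{eq:tangency}
\mathbf d(J_\lambda x;S)\le\kappa\|J_\lambda x-x\|^2+o(\lambda)\qquad\text{as }\lambda\downarrow0.
\end{equation}
The term $o(\lambda)$ may depend on $x$. \emph{Then $S$ is invariant.}

To see this, let $\zeta\in\partial_P^\sigma I_S(x)$ with $\sigma\ge4\kappa(1+\|\zeta\|)$, and put $d_\lambda:=J_\lambda x-x=-\lambda A_\lambda x$. Choose $y_\lambda\in S$ with $\|y_\lambda-J_\lambda x\|\le\kappa\|d_\lambda\|^2+o(\lambda)$. Since $d_\lambda\to0$, for small $\lambda$ we have $\|y_\lambda-x\|^2\le\frac32\|d_\lambda\|^2+o(\lambda)$, and therefore
\[
\ip\zeta{d_\lambda}\le\frac\sigma2\|y_\lambda-x\|^2+\|\zeta\|\,\|y_\lambda-J_\lambda x\|\le\sigma\|d_\lambda\|^2+o(\lambda).
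\]
Dividing by $\lambda$ gives $\h^Y_\sigma(x,\zeta)\le0$. Lemma~\ref{lem:compare} and Theorem~\ref{thm:main}(iii), with $R=4\kappa$, yield the invariance.

\emph{If $A$ is linear and $S$ is uniformly $r$-prox-regular, then \eqref{eq:tangency} with $\kappa=1/r$ is also necessary.} For such a set, every point at distance less than $r$ from $S$ has a nearest point in $S$, and
\[
\ip\nu{y-p}\le\frac{\|\nu\|}{2r}\|y-p\|^2\qquad\text{for all }p,y\in S,\ \nu\in N_S^P(p);
\]
see \cite{PRT}. Let $S$ be invariant and let $u$ be the solution starting at $x\in S$. Denote by $\mathbb E$ the mean with respect to $\lambda^{-1}e^{-t/\lambda}\,dt$ on $[0,+\infty)$, so that $\mathbb Eu=J_\lambda x$. Averaging (S1) with $(z,w)=(J_\lambda x,A_\lambda x)$ gives $\mathbb E\|u-J_\lambda x\|^2\le\|d_\lambda\|^2$. For small $\lambda$, let $p$ be a nearest point to $J_\lambda x$ in $S$, and put $\nu:=J_\lambda x-p$. Then $\|\nu\|\le\|d_\lambda\|$ and
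\[
\|\nu\|^2=\mathbb E\ip\nu{u-p}\le\frac{\|\nu\|}{2r}\big(\mathbb E\|u-J_\lambda x\|^2+\|\nu\|^2\big)\le\frac{\|\nu\|}r\|d_\lambda\|^2,
\]
which proves the claim.

This extends the classical criterion $J_\lambda S\subseteq S$ for convex sets \cite[Chapter~IV]{Brezis}. The quadratic term cannot be dropped. For the operator of Remark~\ref{rem:transport}, the unit sphere $S$ is invariant and $\|J_\lambda x\|^2=1-\|d_\lambda\|^2$ on $S$. At $x=\chi_0$ we have $d_\lambda(s)=-e^{-s/\lambda}$ on $(0,1)$, so $\mathbf d(J_\lambda x;S)\ge\frac12\|d_\lambda\|^2\ge\frac\lambda4(1-e^{-2/\lambda})$.
\end{example}

\begin{example}[Distributed dry friction]
Let $X=L^2(\R^d)$ and let $A$ be the subdifferential of the $L^1$ norm:
\[
A(u)=\{v\in X:\ |v|\le1\text{ a.e., and }v=\sign u\text{ a.e. on }\{u\ne0\}\}.
\]
Its domain consists of the functions for which $\{u\neq0\}$ has finite measure. It is dense and has empty interior. Let $f:X\to X$ be a locally Lipschitz force, possibly nonlocal, with $|f(u)|\le1$ a.e. on $\{u=0\}$. Let $V(u)$ be the measure of $\{u\ne0\}$. This function is l.s.c. by Fatou's lemma. Oscillating indicator functions show that it is not weakly l.s.c.

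Let $\zeta\in\partial_PV(u)$ and $\phi:=\zeta\,\mathbf 1_{\{u\ne0\}}$. Since $V(u+t\phi)\le V(u)$ for all $t$, the proximal inequality forces $\phi=0$. The element $v:=\sign u+f(u)\mathbf 1_{\{u=0\}}$, with $\sign0=0$, belongs to $A(u)$ and satisfies $\ip\zeta{f(u)-v}=0$. Hence $\h(u,\zeta)\le0$. By Corollary~\ref{cor:lower}, the measure of the sliding region $\{u(t)\ne0\}$ is nonincreasing along every solution.
\end{example}

\section{Conclusion}\label{sec:concl}

One pointwise inequality describes all lower semicontinuous Lyapunov pairs of \eqref{DI}, whatever the Hilbert space and the maximally monotone operator. On the domain of the operator it can be written with the lower Hamiltonian of \cite{STD}, and no boundedness is required. Outside the domain, the Fitzpatrick function replaces the missing velocities. There the curvature constant of the subgradient enters the test, and Theorem~\ref{thm:sharp} shows that in general it must.

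\end{document}
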